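\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\intercal}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\kb}{\bar{\kappa}}
\newcommand{\xt}{\tilde{x}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Accuracy of Local Update Methods:\\ A Short Proof and a Corrected Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the convergence-accuracy trade-off of \citet{ck21} for local update methods on quadratic models. Their main accuracy theorem bounds the distance between the surrogate and true minimizers by $8C(\sqrt{\kappa_0}-\sqrt{\kappa})/(\sqrt{\kappa_0}+\sqrt{\kappa})$, where $\kappa_0$ and $\kappa$ bound the true and surrogate condition numbers and $C$ bounds the client minimizers. We show that this is false as printed, already for \textsc{FedAvg} with two clients and two local steps in the plane. Under the same hypotheses we prove the bound $C(\sqrt{\kappa_0}-\sqrt{\kappa})$, using one Cauchy--Schwarz inequality and one scalar identity. This bound is tight within a factor of $2$ for every admissible choice of hyperparameters, and it implies the printed one whenever $\sqrt{\kappa_0}+\sqrt{\kappa}\le 8$. Applying the same estimate twice covers arbitrary gradient weights and recovers the sharp constant $2C$ in dimension one.
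\end{abstract}

\section{Introduction}

In federated learning, a server trains a model on data that remain with its clients. Algorithms such as \textsc{FedAvg} \citep{mcmahan} and \textsc{FedProx} \citep{li} save communication by letting each client take several gradient steps per round. The meta-learning algorithm \textsc{MAML} \citep{finn} has the same structure, with tasks in place of clients. When the clients differ, such \emph{local update methods} generally miss the minimizer of the average loss \citep{malinovsky,pathak}.

\citet{ck20,ck21} explained this for quadratic models: the server is minimizing a surrogate loss, which can be better conditioned than the true loss but has a different minimizer. The central estimate of \citet{ck21}, their Theorem~4, prices the gain in conditioning. It asserts that the surrogate minimizer $\xt$ and the true minimizer $x^*$ satisfy
\begin{equation}\label{eq:printed}
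\norm{\xt-x^*}\le 8C\,\frac{\sqrt{\kappa_0}-\sqrt{\kappa}}{\sqrt{\kappa_0}+\sqrt{\kappa}}.
\end{equation}
Their argument develops an inequality for mean absolute deviations and then a matrix-weighted version of it. They obtain $2C$ in place of $8C$ in dimension one, and conjecture the same in all dimensions.

Later work bounds this distance under other measures of heterogeneity. \citet{patel} use the similarity of the client Hessians. Closest to our work, \citet{wang} finds the exact worst case when the client \emph{gradients} at $x^*$ are bounded in mean square, and expressly leaves aside the conjecture on bounded minimizers. We know of no other proof of \eqref{eq:printed}, and of no earlier correction.

\paragraph{Contributions} Inequality \eqref{eq:printed} cannot be proved as printed, because it is false. We give a short proof of a corrected version with no additional hypotheses. Specifically:
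\begin{enumerate}
\item We prove \eqref{eq:printed} with $8$ replaced by $\sqrt{\kappa_0}+\sqrt{\kappa}$, in every dimension and for every client distribution (Theorem~\ref{thm:main}). Apart from an elementary monotonicity check, the whole proof is Appendix~\ref{app:main}.
\item From the same estimate we obtain a bound for arbitrary gradient weights, which contains the sharp one-dimensional result (Theorem~\ref{thm:general}).
\item We show that $8$ cannot be replaced by anything smaller than $\frac12(\sqrt{\kappa_0}+\sqrt{\kappa})$ once the dimension is at least two (Theorem~\ref{thm:lower}). The same example refutes the $2C$ conjecture.
\end{enumerate}

\paragraph{Notation} We write $\norm{\cdot}$ for the Euclidean norm and its operator norm, and $\preceq$ for the Loewner order. Given positive definite matrices $A=(A_i)$ and families of vectors $u=(u_i)$, $v=(v_i)$ indexed by a random client $i$, we set
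\[
\langle u,v\rangle_A:=\E[u_i\T A_iv_i],\qquad \norm{u}_A^2:=\langle u,u\rangle_A .
\]
A single vector is identified with the corresponding constant family. Numbered results of \citet{ck21} refer to the arXiv version.

\section{Problem Setup}

We work in the setting of \citet{ck21}. A client $i$ is drawn from a distribution $\mathcal P$ and draws examples $z$ from its own distribution $\mathcal D_i$. A model $x\in\R^d$ incurs the loss $f(x;z)=\frac12(x-c_z)\T B_z(x-c_z)$, with $B_z$ symmetric. Put $A_i:=\E_{z\sim\mathcal D_i}[B_z]$ and $c_i:=A_i^{-1}\E_{z\sim\mathcal D_i}[B_zc_z]$, all expectations being finite. Dropping additive constants, the client losses and the true loss are
\[
f_i(x)=\tfrac12(x-c_i)\T A_i(x-c_i),\qquad f(x)=\E[f_i(x)].
\]
Two assumptions are in force throughout.

\begin{assumption}\label{as:A}
Every client satisfies $\mu I\preceq A_i\preceq LI$, where $0<\mu\le L$.
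\end{assumption}
\begin{assumption}\label{as:c}
Every client satisfies $\norm{c_i}\le C$.
\end{assumption}

\subsection{Local Update Methods}

A method is specified by a proximal strength $\alpha\ge0$, a client learning rate $\gamma\ge0$, and nonnegative weights $\Theta=(\theta_1,\dots,\theta_K)$, not all zero. On receiving the model $x$, client $i$ sets $y_1=x$ and computes, for $k=1,\dots,K$,
\[
g_k=\frac1{|S_k|}\sum_{z\in S_k}\nabla f(y_k;z)+\alpha(y_k-x),\qquad y_{k+1}=y_k-\gamma g_k,
\]
where $S_k$ is a fresh mini-batch from $\mathcal D_i$. It returns $\sum_k\theta_kg_k$. The server passes the average message to a first-order optimizer in place of a gradient. The weights $\Theta_{1:K}=(1,\dots,1)$ give \textsc{FedAvg} and \textsc{FedProx}, and $\Theta_K=(0,\dots,0,1)$ gives \textsc{MAML}-style methods.

\section{Local Update Methods and Surrogate Losses}

Define
\[
q(\lambda):=\sum_{k=1}^K\theta_k\bigl(1-\gamma(\lambda+\alpha)\bigr)^{k-1},\qquad Q_i:=q(A_i),\qquad H_i:=Q_iA_i .
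\]
For a fixed client, $A_i$, $Q_i$ and $H_i$ are symmetric and commute. Matrices of different clients need not commute. The surrogate losses are
\[
\tilde f_i(x):=\tfrac12(x-c_i)\T H_i(x-c_i),\qquad \tilde f(x):=\E[\tilde f_i(x)].
\]
Their role is explained by the following result, which we reprove in Appendix~\ref{app:omitted} for completeness.

\begin{theorem}[\citealp{ck21}, Theorems 1 and 2]\label{thm:surrogate}
The expected message of client $i$ is $\nabla\tilde f_i(x)$. Moreover, if $X(x)$ is the result of $K$ gradient descent steps on $f_i$ from $x$ with learning rate $\gamma$, then the \textsc{MAML} objective $f_i(X(x))$ is the surrogate $\tilde f_i(x)$ for $\alpha=0$ and $\Theta=\Theta_{2K+1}$.
\end{theorem}

\section{Conditioning and Accuracy of Local Update Methods}

From now on $\gamma<(L+\alpha)^{-1}$, so that $q$ is positive and nonincreasing on $[\mu,L]$. Both $f$ and $\tilde f$ are then strongly convex, and we denote their minimizers by $x^*$ and $\xt$.

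\subsection{Condition Numbers}

Let
\[
\kappa_0:=\frac L\mu,\qquad \kappa:=\frac{\E[\lambda_{\max}(H_i)]}{\E[\lambda_{\min}(H_i)]},\qquad \kb:=\frac{Lq(L)}{\mu q(\mu)}.
\]
Inequality \eqref{eq:printed} was asserted in two settings:
\[
\text{(I)}\ \ \Theta=\Theta_{1:K},\ \gamma<(L+\alpha)^{-1};\qquad\qquad
\text{(II)}\ \ \Theta=\Theta_K,\ \gamma<(KL+\alpha)^{-1}.
\]
We need just one property of these settings, also observed by \citet{ck21}.

\begin{lemma}\label{lem:mono}
In settings (I) and (II), $\lambda q(\lambda)$ is nondecreasing on $[\mu,L]$. Hence $\mu q(\mu)I\preceq H_i\preceq Lq(L)I$ and $1\le\kappa\le\kb\le\kappa_0$.
\end{lemma}

\citet{ck21} use one symbol for both $\kappa$ and its upper bound $\kb$. Our upper and lower bounds apply under either reading.

\subsection{Distance Between Minimizers}

All our upper bounds come from the next lemma, which measures distance in the norms defined by the two losses.

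\begin{lemma}\label{lem:key}
Let the $Q_i$ be any symmetric matrices such that $Q_i$ commutes with $A_i$ and $aI\preceq Q_i\preceq bI$, where $0<a\le b$. With $H_i=Q_iA_i$ and $\xt$ the corresponding surrogate minimizer,
\[
\norm{\xt-x^*}_H^2\le(\sqrt b-\sqrt a)^2\bigl(\norm c_A^2-\norm{x^*}_A^2\bigr).
\]
\end{lemma}

Converting to the Euclidean norm gives the corrected form of \eqref{eq:printed}.

\begin{theorem}\label{thm:main}
In settings (I) and (II),
\[
\norm{\xt-x^*}\le C\bigl(\sqrt{\kappa_0}-\sqrt{\kb}\bigr)\le C\bigl(\sqrt{\kappa_0}-\sqrt{\kappa}\bigr).
\]
\end{theorem}

In particular, \eqref{eq:printed} holds whenever $\sqrt{\kappa_0}+\sqrt\kappa\le8$, and so whenever $\kappa_0\le16$.

For arbitrary $\Theta$, Lemma~5 of \citet{ck21} asserts the bound $8C(\sqrt b-\sqrt a)/(\sqrt b+\sqrt a)$. Applying Lemma~\ref{lem:key} a second time, with the two losses exchanged, gives its corrected form. Let $\chi:=\E[\lambda_{\max}(A_i)]/\E[\lambda_{\min}(A_i)]\le\kappa_0$.

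\begin{theorem}\label{thm:general}
For any $\Theta$, if $0<a\le b$ and $aI\preceq Q_i\preceq bI$ for all $i$, then
\[
\norm{\xt-x^*}\le\bigl(\sqrt\chi+\sqrt\kappa\bigr)\,C\,\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a}.
\]
\end{theorem}

When $d=1$ we have $\chi=\kappa=1$, so we recover the sharp constant $2C$ of \citet{ck21}. That case is also a form of the comparison between total variation and Hilbert's projective metric \citep{cohen}.

\subsection{Tightness}

\citet{hendrickx} used two oppositely rotated quadratics to show that a sum of functions with minimizers in the unit ball can have a minimizer of norm of order $\sqrt{\kappa_0}$. We apply their construction to the true and surrogate losses at once.

\begin{theorem}\label{thm:lower}
Fix $\mu,L,C$, a dimension $d\ge2$, and any hyperparameters in setting (I) or (II). There are two equally likely clients satisfying Assumptions~\ref{as:A} and~\ref{as:c} for which $\kappa=\kb$ and
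\begin{equation}\label{eq:lower}
\norm{\xt-x^*}=C\,\frac{(\kappa_0+1)(\kappa_0-\kb)}{2\sqrt{\kappa_0}\,(\kappa_0+\kb)}\ \ge\ \frac C2\bigl(\sqrt{\kappa_0}-\sqrt{\kb}\bigr).
\end{equation}
\end{theorem}

Thus \eqref{eq:printed} has a counterexample whenever $\kb<\kappa_0$ and $\sqrt{\kappa_0}+\sqrt{\kb}>16$. For one that can be checked by hand, take $\mu=1$, $L=100$, $C=1$ and
\begin{equation}\label{eq:example}
A_\pm=\frac1{101}\begin{pmatrix}200&\pm990\\ \pm990&10001\end{pmatrix},\qquad c_\pm=\begin{pmatrix}0\\ \pm1\end{pmatrix}.
\end{equation}
Both matrices have eigenvalues $1$ and $100$. Run \textsc{FedAvg} with $K=2$, $\alpha=0$ and $\gamma=1/138$. Then $H_\pm=2A_\pm-\gamma A_\pm^2=\frac{25}{138}(7A_\pm+4I)$, so $\kappa=\kb=64$. The minimizers are $x^*=(99/20,0)$ and $\xt=(315/82,0)$. Their distance is $909/820>1$, whereas both \eqref{eq:printed} and Lemma~5 of \citet{ck21} would bound it by $8/9$.

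To examine the constants further, let
\[
\Delta:=\frac{\sqrt{\kappa_0}-\sqrt{\kb}}{\sqrt{\kappa_0}+\sqrt{\kb}} .
\]
Fix $K\ge2$ and $\kappa_0>1$, and let $\gamma\downarrow0$, so that $\kb\to\kappa_0$ from below. The distance in \eqref{eq:lower}, divided by $C\Delta$, tends to $\sqrt{\kappa_0}+1/\sqrt{\kappa_0}>2$. The $2C$ conjecture therefore fails for every $\kappa_0>1$. The same distance, divided by the bound in Theorem~\ref{thm:main}, tends to $(\kappa_0+1)/(2\kappa_0)$. This approaches $1$ as $\kappa_0\downarrow1$, so Theorem~\ref{thm:main} cannot be improved by an absolute constant factor.

\subsection{Convergence Rates}

Suppose all clients participate and use exact gradients. By Theorem~\ref{thm:surrogate}, the server then receives $\nabla\tilde f(x_t)$ in round $t$, and we obtain the following trade-off.

\begin{corollary}\label{cor:rate}
In settings (I) and (II), server gradient descent with a suitable learning rate satisfies
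\[
\norm{x_T-x^*}\le\Bigl(\frac{\kappa-1}{\kappa+1}\Bigr)^T\norm{x_0-\xt}+C\bigl(\sqrt{\kappa_0}-\sqrt{\kb}\bigr).
\]
\end{corollary}

The second term does not depend on the server optimizer. It can be added to any bound on $\norm{x_T-\xt}$, such as one for a momentum method.

\section{Comparing Proofs}

\paragraph{Mean Absolute Deviations} \citet[Appendix C]{ck21} write both minimizers using inverses of averaged Hessians. They introduce matrix-weighted means and discrepancies, split each $Q_i$ in turn into $aI$ and $bI$, and estimate norms of products of noncommuting matrices. The error lies in treating such a product as symmetric, so that its norm is read off from its eigenvalues. For instance, their Appendix~C.3 asserts that $\norm{P_1(P_1+P_2)^{-1}}\le1$ for positive definite $P_1,P_2$. In \eqref{eq:example}, however, $A_+(A_++A_-)^{-1}$ has an entry equal to $99/40$. Our upper bounds involve no inverse of an averaged Hessian and no reduction to extremal instances. They multiply only matrices of the same client, which commute.

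\paragraph{Scalar Reduction} \citet{wang} centers the matrices $Q_i$ using the optimality of $x^*$ and applies Cauchy--Schwarz, and our proof shares this step. Her argument continues with a reduction to distributions over scalar curvatures, a variance bound, the concavity of $\lambda q(\lambda)$ as a function of $q(\lambda)$, and an optimization over two-point weights. Using the inner product $\langle\cdot,\cdot\rangle_A$ and the fixed center $\sqrt{ab}$ makes these steps unnecessary here. Her bound is $\zeta(\kappa_0-\kb)/(2L\sqrt{\kb})$, where $\zeta^2=\E\norm{\nabla f_i(x^*)}^2$, and it is exact in terms of $\zeta$. Substituting the estimate $\zeta\le LC$ gives a bound larger than that of Theorem~\ref{thm:main} by the unbounded factor $\frac12(1+\sqrt{\kappa_0/\kb})$.

\paragraph{Classical Ingredients} Our scalar identity rearranges $(b-s)(s-a)\ge0$. This is the inequality behind the variance bound of \citet{bhatia} and behind reverse Cauchy--Schwarz inequalities of Kantorovich and Shisha--Mond type, where the constant $(\sqrt b-\sqrt a)^2$ is familiar \citep{shisha,dragomir}. The way we combine two estimates in the proof of Theorem~\ref{thm:general} was suggested by the form of the Hellinger bound of \citet{nishiyama} for scalar distributions with given means and variances.

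\section{Limitations and Discussion}

The qualitative trade-off of \citet{ck21} survives the correction. In settings (I) and (II) with $d\ge2$, Theorems~\ref{thm:main} and~\ref{thm:lower} place the worst-case distance between $\frac12\sqrt{\kappa_0}\,C\Delta$ and $2\sqrt{\kappa_0}\,C\Delta$. The quantity $\Delta$ on the vertical axis of their Pareto frontiers thus still measures worst-case accuracy, up to absolute constants, when $\mu$ and $L$ are fixed. Comparisons across different values of $L/\mu$ must include the factor $\sqrt{\kappa_0}$.

We have not determined the exact worst case. In particular, we do not fully decide for which parameters with $8<\sqrt{\kappa_0}+\sqrt{\kb}\le16$ the printed constant is valid. Like the original analysis, ours is restricted to quadratic models.

\appendix

\section{Omitted Proofs}\label{app:omitted}

The first two proofs condense arguments of \citet{ck20,ck21}, and the third is standard.

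\begin{proof}[Proof of Theorem~\ref{thm:surrogate}]
Since $S_k$ is independent of $y_k$, we have $\E[g_k]=A_i(\E[y_k]-c_i)+\alpha(\E[y_k]-x)$. Subtracting consecutive equations gives
\[
\E[g_{k+1}]=\bigl(I-\gamma(A_i+\alpha I)\bigr)\E[g_k],\qquad \E[g_1]=A_i(x-c_i).
\]
Hence $\sum_k\theta_k\E[g_k]=Q_iA_i(x-c_i)=\nabla\tilde f_i(x)$. For the second claim, substitute $X(x)-c_i=(I-\gamma A_i)^K(x-c_i)$ into $f_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mono}]
If $\gamma=0$, then $q$ is a positive constant. Otherwise let $\xi=1-\gamma(\lambda+\alpha)$, which is positive and decreasing on $[\mu,L]$. In setting (I), summing the geometric series gives $\lambda q(\lambda)=(1-\xi^K)/\gamma-\alpha q(\lambda)$, a sum of two nondecreasing functions. In setting (II), $\lambda q(\lambda)$ has derivative $\xi^{K-2}(1-\gamma(K\lambda+\alpha))>0$. The remaining claims follow because $q(L)\le q(\mu)$ and every eigenvalue of $H_i$ is $\lambda q(\lambda)$ for some $\lambda\in[\mu,L]$.
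\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $\tilde m=\E[\lambda_{\min}(H_i)]$, so that $\tilde mI\preceq\E[H_i]\preceq\kappa\tilde mI$. With learning rate $\eta=2/((\kappa+1)\tilde m)$, each round multiplies $x_t-\xt$ by $I-\eta\E[H_i]$, whose norm is at most $(\kappa-1)/(\kappa+1)$. Now apply the triangle inequality and Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs of the Distance Bounds}

\subsection{Proofs of Lemma~\ref{lem:key} and Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $\delta=\xt-x^*$ and $r_i=c_i-x^*$. The conditions $\nabla f(x^*)=0$ and $\nabla\tilde f(\xt)=0$ read
\[
\E[A_ir_i]=0,\qquad \E[H_i]\,\delta=\E[Q_iA_ir_i].
\]
The first gives $\norm r_A^2=\norm c_A^2-\norm{x^*}_A^2$. It also lets us subtract any fixed multiple of $I$ from $Q_i$ in the second. So with $u_i=(Q_i-\sqrt{ab}\,I)\delta$, Cauchy--Schwarz yields
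\begin{equation}\label{eq:cs}
\norm\delta_H^2=\langle u,r\rangle_A\le\norm u_A\norm r_A .
\end{equation}
For every $s\in[a,b]$,
\[
(\sqrt b-\sqrt a)^2s-(s-\sqrt{ab})^2=(b-s)(s-a)\ge0 .
\]
In a common orthonormal eigenbasis of $Q_i$ and $A_i$, this shows that
\[
(Q_i-\sqrt{ab}\,I)\,A_i\,(Q_i-\sqrt{ab}\,I)\preceq(\sqrt b-\sqrt a)^2H_i .
\]
Hence $\norm u_A\le(\sqrt b-\sqrt a)\norm\delta_H$, and \eqref{eq:cs} gives $\norm\delta_H\le(\sqrt b-\sqrt a)\norm r_A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $q$ is positive and nonincreasing, Lemma~\ref{lem:key} applies with $a=q(L)$ and $b=q(\mu)$. By Lemma~\ref{lem:mono}, $H_i\succeq b\mu I$. Therefore
\[
\sqrt{b\mu}\,\norm{\xt-x^*}\le\norm{\xt-x^*}_H\le(\sqrt b-\sqrt a)\norm c_A\le(\sqrt b-\sqrt a)\sqrt L\,C .
\]
Divide by $\sqrt{b\mu}$ and use $aL/(b\mu)=\kb\ge\kappa$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:general}}

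\begin{proof}
If $a=b$, then $\xt=x^*$. Otherwise put
\[
D=\frac{\norm{\xt-x^*}}{\sqrt b-\sqrt a},\qquad m=\E[\lambda_{\min}(A_i)],\qquad \tilde m=\E[\lambda_{\min}(H_i)],\qquad \tau=\sqrt{\tilde m/m}.
\]
We have $\norm{\xt-x^*}_H^2\ge\tilde m\norm{\xt-x^*}^2$, $\norm{x^*}_A^2\ge m\norm{x^*}^2$ and $\norm c_A^2\le m\chi C^2$. Inserting these in Lemma~\ref{lem:key} gives
\[
\norm{x^*}^2+\tau^2D^2\le\chi C^2 .
\]
Since $A_i=Q_i^{-1}H_i$ and $a\mu I\preceq H_i\preceq bLI$, the lemma also applies with the two losses exchanged. This replaces $[a,b]$ by $[1/b,1/a]$, and hence $\sqrt b-\sqrt a$ by $(\sqrt b-\sqrt a)/\sqrt{ab}$. We get
\[
\norm{\xt}^2+\frac{ab}{\tau^2}D^2\le\kappa C^2 .
\]
By the triangle inequality for the plane vectors $(\norm{x^*},\tau D)$ and $(\norm{\xt},\sqrt{ab}\,D/\tau)$,
\begin{align*}
(\sqrt\chi+\sqrt\kappa)^2C^2&\ge\bigl(\norm{x^*}+\norm{\xt}\bigr)^2+\bigl(\tau+\sqrt{ab}/\tau\bigr)^2D^2\\
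&\ge(\sqrt b-\sqrt a)^2D^2+4\sqrt{ab}\,D^2=(\sqrt b+\sqrt a)^2D^2 .\qedhere
\end{align*}
\end{proof}

\subsection{Tightness of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat $d=2$, since we may append a block $\mu I$ to each Hessian and zeros to each client minimizer. For $t\ge1$, let
\[
M_\pm(t)=\frac1{\kappa_0+1}\begin{pmatrix}\kappa_0+t&\pm(t-1)\sqrt{\kappa_0}\\ \pm(t-1)\sqrt{\kappa_0}&t\kappa_0+1\end{pmatrix},\qquad c_\pm=\begin{pmatrix}0\\ \pm C\end{pmatrix}.
\]
The matrix $M_\pm(t)$ has eigenvalue $t$ on $(1,\pm\sqrt{\kappa_0})$ and eigenvalue $1$ on the orthogonal line. Give client $\pm$ a single example with Hessian $A_\pm=\mu M_\pm(\kappa_0)$ and minimizer $c_\pm$. Both assumptions hold. The eigenvectors do not depend on $t$, so $H_\pm=\mu q(\mu)M_\pm(\kb)$ and $\kappa=\kb$.

The off-diagonal entries cancel in $M_+(t)+M_-(t)$. Thus the solution of $\sum_\pm M_\pm(t)(x-c_\pm)=0$ is
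\[
x(t)=\Bigl(C\sqrt{\kappa_0}\,\frac{t-1}{t+\kappa_0},\ 0\Bigr).
\]
Now $x^*=x(\kappa_0)$ and $\xt=x(\kb)$, and subtracting gives the equality in \eqref{eq:lower}. The inequality follows on factoring $\kappa_0-\kb$ as a difference of squares, because
\[
\frac{\kappa_0+1}{\sqrt{\kappa_0}}\bigl(\sqrt{\kappa_0}+\sqrt{\kb}\bigr)\ge\kappa_0+\sqrt{\kappa_0\kb}\ge\kappa_0+\kb .\qedhere
\]
\end{proof}

\end{document}
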